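# Wavelength Selection in Randomly Initialized Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Which wavelength does a Transformer amplify when its weights are drawn at random? Near rank collapse, a block multiplies the token frequency $q$ by a matrix $J(q)$, and the leading pattern has the wavenumber $q_c$ that maximizes its spectral radius. For zero-mean Gaussian output-value matrices, the infinite-width answer is $q_c=0$: the homogeneous mode wins. We show that finite width changes this answer. If even one head attends off-center, then $q_c\neq0$ with probability tending to one as the width $d$ grows, and the selected wavelength is of order $(d\log d)^{1/4}$. The rescaled wavenumber is asymptotically Gaussian, with a covariance that depends on the positional kernels only through their first two moments. This follows from a limit theorem for the whole dispersion relation, which becomes an envelope of Poisson parabolas. We also determine the context length at which the pattern appears and the law of its velocity.

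## 1 Introduction

Turan, Abel and Ovsjanikov (2026) describe the inductive bias of a Transformer block through its *matrix dispersion relation* $q\mapsto J(q)$. The leading eigenpair determines whether standing, traveling or rotating waves grow out of the collapsed state. They design weights that put this eigenpair at a chosen frequency, and report faster learning when the choice fits the task.

Most initializations are random, and then the critical wavenumber $q_c$ is a random variable. What is its law? The circular law suggests that there is nothing to find. Attention averages over tokens, so every nonzero frequency sees a smaller disk of eigenvalues than $q=0$ does.

That argument overlooks the fact that the rightmost eigenvalues of a large real matrix lie slightly off the real axis, at angles of order $\delta\asymp(d\log d)^{-1/4}$. An off-center head rotates the spectrum by an angle proportional to $q$, which aligns one of them better with the residual connection. This gains an amount of order $\delta|q|$, while averaging loses an amount of order $|q|^2$. We turn this balance into exact limit laws.

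We make three contributions. (1) We find the scaling limit of the random dispersion relation, for any fixed number of heads and for token grids of any dimension (Sec. 4.2). (2) We prove that its global maximizer is asymptotically Gaussian, and that the homogeneous mode wins exactly when every head is centered (Sec. 4.3). (3) We derive the transition in context length and the velocity of the selected wave (Sec. 5).

## 2 Related Work

**Patterns at initialization.** The dispersion relation and its catalogue of waves are due to Turan et al. (2026), whose theorems concern fixed weights. Random weights appear in the study of rank collapse (Noci et al., 2022), of Fourier modes in infinitely wide convolutional networks (Xiao et al., 2018), and of clustering when values are resampled at every layer (Fedorov et al., 2026). In random reaction-diffusion models, Baron and Galla (2020) study the limit of many species and Haas and Goldstein (2021) sample small systems. The wavenumber studied here vanishes in the large-size limit and is produced entirely by fluctuations.

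**Extreme non-Hermitian eigenvalues.** The rightmost eigenvalues of one Ginibre matrix are asymptotically Poisson (Bender, 2010; Akemann and Phillips, 2014; Cipolloni et al., 2022). We use this as an input. The closest result to ours is that of Ma and Meng (2026). They obtain a Brown–Resnick limit, on bounded rescaled time intervals, for the spectral radius of a complex Ginibre matrix under Ornstein–Uhlenbeck dynamics. They also identify $(d\log d)^{-1/4}$ as its noise-sensitivity scale. Like them, we follow finitely many extreme eigenvalues using eigenvector overlaps and then remove the truncation. Our family is analytic, has several parameters, and crosses from real to complex matrices. Locating its maximum also requires control of all frequencies at once.

**Tools.** The eigenpair intensity in the real-to-complex crossover is due to Fyodorov (2025). We also use the partial Schur form of Edelman (1997), and an eigenvector argument like that of Benaych-Georges and Zeitouni (2018). Our uniform control in $q$ rests on the subharmonicity of spectral quantities, an idea of Vesentini (1968).

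## 3 Setup: The Dispersion Relation with Random Weights

**The linearized block.** Tokens lie on a grid of dimension $n$, with $n=1$ for sequences and $n=2$ for images. At a collapsed state, head $h\in\{1,\dots,H\}$ attends to the offset $r=i-j$ with probability $A^{(h)}_r$. We fix these kernels on $\mathbb Z^n$ and assume that they have exponential tails. Theorem 4.5 of Turan et al. gives

$$J(q)=C_\star\Big[I+\sum_h\lambda_h(q)M_h\Big],\qquad \lambda_h(q)=\sum_rA^{(h)}_re^{-iq\cdot r}.\tag{1}$$

Here $M_h=O_hV_h$ is the output-value matrix and $C_\star$ is the feed-forward Jacobian. As in their controlled experiments, we take $C_\star=cI$ with $c>0$. Since $c$ does not affect the maximizer, we set $c=1$. Until Sec. 5, $q$ ranges over $[-\pi,\pi]^n$.

**The initialization.** A *real Ginibre matrix* has independent $\mathcal N(0,1/d)$ entries. With independent real Ginibre matrices $G_h$ of size $d$, let

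$$M_h=\frac\eta HI+\frac\sigma{\sqrt H}G_h,\qquad\sigma>0,\quad\eta>-1.\tag{2}$$

The case $\eta=0$ is zero-mean initialization. Other values give an identity bias, as in Trockman and Kolter (2023).

**Infinite width.** Put $\lambda=\frac1H\sum_h\lambda_h$ and $s^2=\frac1H\sum_h|\lambda_h|^2$. For large $d$, the spectrum of $J(q)$ fills the disk with center $1+\eta\lambda(q)$ and radius $\sigma s(q)$. The largest modulus on this disk is

$$\rho_\infty(q)=|1+\eta\lambda(q)|+\sigma s(q),\qquad\rho_0:=\rho_\infty(0)=1+\eta+\sigma.\tag{3}$$

Let $m_h$ be the mean of the kernel $A^{(h)}$, and call the head *centered* if $m_h=0$. Let $m$ be the average of the $m_h$, let $W$ be the average covariance of the kernels, and let $B=\frac1H\sum_h(m_h-m)(m_h-m)^\top$. Define

$$D=W+\frac\eta\sigma\Big(W+B+\frac{mm^\top}{1+\eta}\Big),\qquad E=B+\frac{mm^\top}{(1+\eta)\rho_0}.\tag{4}$$

Taylor expansion gives $\rho_\infty(q)=\rho_0-\frac\sigma2q^\top Dq+O(|q|^3)$. The matrix $E$ vanishes exactly when all heads are centered.

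We assume that the block is **low-pass at infinite width**: $D$ is positive definite and $\rho_\infty(q)<\rho_0$ for $q\ne0$. For $\eta\ge0$, this holds as soon as one kernel is positive at the origin and at each coordinate vector.

## 4 The Random Dispersion Relation

### 4.1 Off-center heads tilt the dispersion relation

The basic mechanism needs neither large width nor the model (2).

**Proposition 4.1 (Tilt at any width).** *Let $M_h=O_hV_h$ with head dimension $d_h$ and $Hd_h\ge3$, and let the weights have any joint density. Suppose that some head is not centered. Almost surely, if $J(0)$ has a non-real eigenvalue of maximal modulus, then $q=0$ is not a local maximum of $\rho(J(q))$.*

The proof is in App. A. It does not say where the maximum goes. That depends on a competition between many eigenvalues, which we now resolve for (2).

### 4.2 The limit is an envelope of Poisson parabolas

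For large $d$, define

$$\gamma=\tfrac12\big(\log d-5\log\log d-\log(2\pi^4)\big),\qquad\varepsilon=\sqrt{\gamma/d},\qquad\delta=(\gamma d)^{-1/4}.\tag{5}$$

Set $\rho_d=\rho_0+\sigma\varepsilon/2$ and $\alpha=(1+\eta)/\rho_0$. The rescaled dispersion relation is

$$Z_d(t)=\frac{2}{\sigma\delta^2}\big[\rho(J(\delta t))-\rho_d\big].$$

**Theorem 4.2 (Scaling limit).** *Let $(\beta_j)$ be a Poisson process on $\mathbb R$ with intensity $e^{-x}dx/(2\sqrt\alpha)$, with independent marks $\xi_j\sim\mathcal N(0,E/2)$. As $d\to\infty$, $Z_d$ converges in law, for locally uniform convergence on $\mathbb R^n$, to*

$$Z(t)=\max_j\big(\beta_j+2|\xi_j\cdot t|\big)-t^\top(D+E)t.\tag{6}$$

*No other frequency competes: for every $x\in\mathbb R$,*

$$\lim_{L\to\infty}\limsup_{d\to\infty}\mathbb P\Big(\sup_{|t|\ge L,\ \delta t\in[-\pi,\pi]^n}Z_d(t)>x\Big)=0.\tag{7}$$

Each conjugate pair of extreme eigenvalues of $J(0)$ contributes two mirror-image parabolas. Their slopes have two sources, which are the two terms of $E$. The common offset $m$ rotates the spectrum, while disagreement between heads, measured by $B$, mixes in independent randomness. The limit is the logarithm of the max-stable process of Smith (1990), symmetrized in $t$ and lowered by $t^\top Dt$. The proof occupies Apps. B–E.

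### 4.3 The critical wavenumber is Gaussian

Since $J(-q)=\overline{J(q)}$, maximizers come in opposite pairs. We choose the sign by a fair coin.

**Theorem 4.3 (Selected wavenumber).** *With probability tending to one, $\rho(J(q))$ has a unique maximizer $q_c$ up to sign, and*

$$(d\log d)^{1/4}\,q_c\ \Longrightarrow\ \mathcal N\Big(0,\ \tfrac1{\sqrt2}\big[D^{-1}-(D+E)^{-1}\big]\Big).\tag{8}$$

*If all heads are centered, then $\mathbb P(q_c=0)\to1$. Otherwise $\mathbb P(q_c=0)\to0$. The rescaled maximal gain is asymptotically independent of $q_c/\delta$, and*

$$\mathbb P\big(Z_d(q_c/\delta)\le x\big)\to\exp\bigg(-\frac{e^{-x}}2\sqrt{\frac{\det(D+E)}{\alpha\det D}}\bigg).$$

The proof is in App. F. Balancing a left-looking head with a right-looking one does not restore the homogeneous mode, since then $m=0$ but $B\ne0$. For $n=1$ and $E>0$, the variance in (8) diverges when a negative identity bias drives $D$ to zero. This is the point at which the infinite-width gain stops curving downward at $q=0$.

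## 5 From Wavenumbers to Waves

### 5.1 Long contexts are needed to see the pattern

On a periodic grid of side $N$, with the kernels wrapped around it, only the frequencies $2\pi k/N$ are available. Let $k_c$ index a uniformly chosen maximizer among them.

**Corollary 5.1 (Context threshold).** *Let $N$ depend on $d$. If $N\delta\to0$, then $\mathbb P(k_c=0)\to1$. If $N\delta\to\infty$, then (8) holds for $2\pi k_c/N$. If $n=1$ and $2\pi/(N\delta)\to\nu\in(0,\infty)$, then*

$$\lim_{d\to\infty}\mathbb P(k_c=k)\ \propto\ e^{-D\nu^2k^2}\;\mathbb P\Big(|\xi-D\nu k|\le\tfrac12(D+E)\nu\Big),\qquad\xi\sim\mathcal N(0,E/2).$$

Thus a block with an off-center head prefers collapse on short contexts and a wave on long ones. The change occurs at $N\asymp(d\log d)^{1/4}$.

### 5.2 Crests move against the flow of information

Let $\omega_c$ be the argument of the leading eigenvalue of $J(q_c)$. After $\ell$ tied layers, the selected wave has phase $q_cj+\omega_c\ell$ at token $j$. Its crests therefore move with velocity $-\omega_c/q_c$.

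**Corollary 5.2 (Crest velocity).** *Let $n=1$, $\eta=0$ and $E>0$. Then $-\omega_c/q_c$ converges in law to a Cauchy variable with*

$$\text{median }\ -\frac{\sigma mW}{(1+\sigma)E},\qquad\text{scale }\ \frac\sigma E\sqrt{\frac{BW(W+E)}{1+\sigma}}.$$

*For one head the scale is zero, and the velocity tends in probability to $-\sigma W/m$.*

As an example, take one causal ALiBi head, $A_r=(1-p)p^r$ for $r\ge0$. The variance in (8) is $(1-p)^2/[\sqrt2(1+\sigma+p)]$, and the limiting velocity is $-\sigma/(1-p)$. Information passes to later tokens, while the crests travel toward earlier ones.

## 6 Conclusion

A Gaussian block with an off-center head selects a wavelength even when its infinite-width limit selects none. Positional encoding enters the law of this wavelength only through the matrices $D$ and $E$.

The results concern the linearized block with periodic boundaries and scalar $C_\star$. The selected mode leads by order $\delta^2$ per layer, so the lead becomes appreciable after order $\sqrt{d\log d}$ tied layers. The asymptotics are logarithmically slow: $\gamma$ is positive only from about $d=10^9$, so the constants are not numerical predictions at practical widths. Proposition 4.1 covers factorized low-rank heads at every width, but we have not proved the limit laws for them.

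## A Proof of Proposition 4.1

Concatenate the heads into matrices $O$ and $V$. Choose a direction $u$ such that $\mathsf m=\bigoplus_h(m_h\cdot u)I_{d_h}$ is nonzero. Almost surely the nonzero eigenvalues of $OV$ are simple. Let $\Lambda$ be a non-real eigenvalue of $J(0)=I+OV$, with spectral projection $\Pi$. Its derivative in the direction $u$ satisfies

$$\partial_u\log|\Lambda|=\operatorname{tr}(\mathsf mS),\qquad S=\operatorname{Im}(V\Pi O/\Lambda),$$

where the imaginary part is taken entrywise. The matrix $S$ has rank at most two and trace $\operatorname{Im}(1-1/\Lambda)\neq0$. It suffices to show that the derivative is almost surely nonzero. This is immediate if $\mathsf m$ is scalar.

Otherwise, replace $(O,V)$ by $(OU,U^{-1}V)$. This fixes $J(0)$ and changes the derivative to the rational function $\operatorname{tr}(U\mathsf mU^{-1}S)$ of $U$. If this function vanished identically, differentiation would show that $S$ commutes with every conjugate of $\mathsf m$. Then $S$ would be scalar, which its rank and trace exclude in dimension $Hd_h\ge3$. So the derivative is nonzero for almost every $U$. Each substitution preserves null sets of weights, and Fubini's theorem concludes. ∎

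## B Gaussian tools

Constants $c,C>0$ may depend on fixed parameters but not on $d$. We write "w.h.p." for "with probability tending to one". Dot products are bilinear. We often use $\varepsilon=\gamma\delta^2$ and $d\varepsilon\delta^2=1$. For $|z|>1$, we now write $r=|z|^2-1$.

### B.1 Second moments of determinants

Let $Y$ have independent centered complex entries of variance $\varsigma$. Its distinct minors are orthogonal in $L^2$, and a minor of size $j$ has second moment $j!\varsigma^j$. By Cauchy–Binet, the homogeneous parts of $\det(I-RY)$, for fixed $R$, are orthogonal. The part of degree $j$ has second moment

$$j!\,\varsigma^j\,e_j(RR^*),\tag{9}$$

where $e_j$ is the elementary symmetric function of the eigenvalues. For $\varsigma=1/d$ and size $k\le d$, this gives

$$F_k(z):=\mathbb E|\det(z-Y)|^2=\sum_{j=0}^kF_{k,j},\qquad F_{k,j}=\frac{k!}{(k-j)!\,d^j}|z|^{2(k-j)}.\tag{10}$$

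We have $F_{k,j+l}\le|z|^{-2l}F_{k,j}$ and $F_{k+1}-|z|^2F_k=\frac1d\sum_j(j+1)F_{k,j}$. Summing geometric series yields

$$F_k\le\frac{|z|^{2k+2}}r,\qquad F_{k+1}-|z|^2F_k\le\frac{|z|^2}{dr}F_k.\tag{11}$$

### B.2 The Kac–Rice formula

Let $X$ have i.i.d. centered Gaussian entries with $\mathbb E|X_{11}|^2=1/d$ and $\mathbb EX_{11}^2=\tau/d$, where $0\le\tau\le1$. For a unit vector $v$, let $p_v$ be the density of $Xv$, and let $X^v$ be the compression of $X$ to $v^\perp$.

The field $(z,v)\mapsto(X-z)v$, in local charts of $\mathbb C\times\mathbb{CP}^{d-1}$, has Jacobian $|\det(z-X^v)|^2$ at a zero. The weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Ch. 6) gives, for $f\ge0$,

$$\mathbb E\sum_{\text{eigenpairs}}f(z,v,X)=\frac{\pi^{d-1}}{(d-1)!}\iint p_v(zv)\,\mathbb E\big[f\,|\det(z-X^v)|^2\,\big|\,Xv=zv\big]\,dv\,d^2z.\tag{12}$$

Here $dv$ is the uniform probability on $\mathbb{CP}^{d-1}$. For $\tau=1$ we restrict to non-real $z$ and to $|v^\top v|<1$, where $Xv$ is nondegenerate.

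### B.3 The rightmost eigenvalues

Write the eigenvalues of a real Ginibre matrix as

$$z_j=1+\tfrac12\varepsilon+\tfrac12\delta^2x_j+i\delta y_j.\tag{13}$$

On compact subsets of $\{y>0\}$, the points $(x_j,y_j)$ converge in law to a Poisson process with intensity $\pi^{-1/2}e^{-x-y^2}dx\,dy$ (Cipolloni et al., 2022, Theorem 2).

## C A sharp bound at one frequency

**Proposition C.1.** *Fix $x_0\in\mathbb R$ and $R>1$, and let $X$ be as in B.2. Let $N(a,x)$ count the eigenvalues of $X$ with $|z|<R$ and*

$$|a+z|>|a|+1+\tfrac12(\varepsilon+\delta^2x).$$

*Uniformly in $\tau\in[0,1]$, $a\in\mathbb C$ and $x\ge x_0$,*

$$\mathbb EN(a,x)\le\Theta_d(a)\,e^{-x/(1+\varepsilon)}+o(1)\,e^{-x/3}.$$

*Here $\Theta_d(a)\le C/\delta$ always, and $\Theta_d(a)=\sqrt{1+1/|a|}+o(1)$ uniformly for $|a|$ bounded away from zero.*

**Proof.** We count eigenvalues in an open set, so the case $\tau=1$ follows from $\tau<1$ by Fatou's lemma. Let $\theta=1-\tau^2>0$.

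*The intensity.* We first derive the formula of Fyodorov (2025, Theorem 2.4) in a convenient form. After a phase change and a real rotation, $v=\cos\phi\,\mathbf e_1+i\sin\phi\,\mathbf e_2$ with $0\le\phi\le\pi/4$. Put

$$w=v^\top v,\qquad\kappa=\frac{w^2}{1-\tau^2w^2},\qquad\Delta=|z-\tau\bar z|^2.$$

An orthonormal basis of $v^\perp$ consists of $v'=\sin\phi\,\mathbf e_1-i\cos\phi\,\mathbf e_2$ and $\mathbf e_3,\dots,\mathbf e_d$. Let $Y,Y'$ be the entries of $Xv,Xv'$ in one row. They have variance $1/d$, and

$$\mathbb EY^2=\tau w/d,\qquad\mathbb EY'\bar Y=0,\qquad\mathbb EY'Y=\tau\sqrt{1-w^2}/d.$$

It follows that

$$p_v(zv)=(d/\pi)^d(1-\tau^2w^2)^{-d/2}\exp\Big(-d|z|^2-\tfrac{d\kappa}2(\Delta-\theta|z|^2)\Big).$$

Given $Y$, the variable $Y'$ has mean $\tau\sqrt{1-w^2}\,(\bar Y-\tau wY)/(1-\tau^2w^2)$ and variance $\theta(1+\tau^2\kappa)/d$.

Thus, given $Xv=zv$, the entries of $X^v$ are independent. Those in the first column have this reduced variance, and the others have variance $1/d$. Only the top-left entry has a nonzero mean, equal to $\tau(1-\theta\kappa)\bar z$. Linearity in the first column gives

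$$\mathbb E\big[|\det(z-X^v)|^2\,\big|\,Xv=zv\big]=|z-\tau(1-\theta\kappa)\bar z|^2F_{d-2}+\theta(1+\tau^2\kappa)\big(F_{d-1}-|z|^2F_{d-2}\big).$$

For uniform $v$, the variable $w^2$ has the $\mathrm{Beta}(1,\frac{d-1}2)$ law. Change variables to $\kappa$, and apply (11) and Stirling's bound. The eigenvalue intensity is at most $p(r)I(z)$, where

$$p(r)=\frac{\sqrt d}{\pi\sqrt{2\pi}\,r}e^{-d\psi(r)},\qquad\psi(r)=r-\log(1+r),$$

$$I(z)=\frac d2\int_0^{1/\theta}\Phi(\theta\kappa)\,e^{-d\kappa\Delta/2}\,\frac{|z-\tau(1-\theta\kappa)\bar z|^2+\theta(1+\tau^2\kappa)|z|^2/(dr)}{\sqrt{1+\tau^2\kappa}}\,\mathrm d\kappa,\tag{14}$$

and $\Phi(l)=(1-l)^{(d-3)/2}e^{dl|z|^2/2}$.

Write $r=\varepsilon+\delta^2u$ and $\varphi=\arg z$, and let $\chi$ be the angle between $z$ and $a$. We have

$$|a+z|\le|a|+1+\frac r2-\frac{2|a|}{1+|a|}\sin^2\frac\chi2.$$

Hence every counted eigenvalue satisfies

$$u>x+\frac{4|a|\sin^2(\chi/2)}{(1+|a|)\delta^2}.\tag{15}$$

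Convexity of $\psi$ and the definition of $\gamma$ give

$$d\psi(r)\ge\frac\gamma2+\frac u{1+\varepsilon}-o(1),\qquad e^{-\gamma/2}\sim2^{3/2}\pi\gamma^{5/4}d^{-1/4}.\tag{16}$$

We shall also use $\sqrt\Delta\ge\max(|\sin\varphi|,\theta/2)$ and $r\ge d^{-1/2}$.

*The main region.* Suppose $r\le d^{-9/20}$ and $|\sin\varphi|\ge d^{-2/5}$. Then $\theta r$ and $\theta/(dr)$ are $o(\Delta)$, and $d\Delta\to\infty$. Since $\Phi(l)\le e^{l(dr+3)/2}$,

$$I(z)\le(1+o(1))\frac{d\Delta}2\int_0^\infty e^{-(1-o(1))d\kappa\Delta/2}(1+2R\kappa)^2\,\mathrm d\kappa=1+o(1).$$

By (16), the intensity here is at most $(1+o(1))(\sqrt\pi\delta)^{-1}e^{-u/(1+\varepsilon)}\,\mathrm du\,\mathrm d\varphi$. Integration over (15) gives the first term of the proposition, with

$$\Theta_d(a)=\frac{1+o(1)}{\sqrt\pi\,\delta}\int_{-\pi}^\pi\exp\Big(-\frac{4|a|\sin^2(\chi/2)}{(1+|a|)(1+\varepsilon)\delta^2}\Big)\mathrm d\chi.$$

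The bound $C/\delta$ is immediate, and Laplace's method gives the stated asymptotics.

*The remaining regions.* With $l=\theta\kappa\le1$, the numerator in (14) is at most $C[\Delta+\theta/(dr)+l^2+l/(dr)]$. The denominator is at least $\max(1,\sqrt\kappa)$. Integrate the first two terms directly in $\kappa$. For the last two, first use $\int e^{-d\kappa\Delta/2}\mathrm d\varphi\le C(d\kappa)^{-1/2}$. For any set $\mathcal A$ of angles, this gives

$$\int_{\mathcal A}I\,\mathrm d\varphi\le C\Big[|\mathcal A|\sup\Phi+\frac{|\mathcal A|}r\int_0^1\Phi+\sqrt d\int_0^1\Big(l+\frac1{dr}\Big)\Phi(l)\,\mathrm dl\Big].\tag{17}$$

If $r\le d^{-9/20}$, then $\Phi(l)\le Ce^{d\psi(r)/2}e^{-d(l-r)^2/4}$. For $\mathcal A=\{|\sin\varphi|<d^{-2/5}\}$, (17) is therefore at most $Cd^{-2/5}e^{d\psi(r)/2}$. By (16), this region contributes at most

$$Cd^{-2/5}\,\frac{\sqrt d\,\delta^2}\varepsilon\,e^{-\gamma/4}e^{-x/3}=d^{-1/40+o(1)}e^{-x/3}.$$

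If $d^{-9/20}<r<R^2$, maximizing over $l$ gives $\Phi\le Ce^{d\psi(r)/2}$. So $p(r)\int I\,\mathrm d\varphi\le Cd^{3/2}e^{-d\psi(r)/2}$. Split the exponential as $e^{-d\psi/8}e^{-3d\psi/8}$. Apply $d\psi\ge d^{1/10}/3$ to the first factor and (16) to the second. This region contributes $o(1)e^{-x/3}$. ∎

## D Following the extreme eigenvalues

Fix $M$. Let $\mathcal W_M$ be the window $|x|\le M$, $1/M\le|y|\le M$ in the coordinates (13). All estimates in this section are uniform in $z\in\mathcal W_M$, where $r\sim\varepsilon$.

Let $\mathbb E_k$ denote expectation for a real $k\times k$ matrix $G$ with $\mathcal N(0,1/d)$ entries, reweighted by $|\det(z-G)|^2/F_k(z)$. Put $R_k=(z-G)^{-1}$ and $\Omega_k=1+|R_kg|^2$, where $g\sim\mathcal N(0,I_k/d)$ is independent of $G$.

**Lemma D.1.** *Under this law, $\varepsilon\Omega_{d-2}\to1$ in probability.*

**Proof.** Border $G$ with a first column $(g_0,g)$ and a first row $(g_0,g'^\top)$ of independent Gaussians. The determinant is multiplied by $\mu=z-g_0-g'^\top R_kg$, and $|R_{k+1}\mathbf e_1|^2=\Omega_k/|\mu|^2$. Given $G$ and $g$, the variable $\mu-z$ is centered Gaussian with variance $\Omega_k/d$. Its conditional moments satisfy

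$$\mathbb E|\mu|^2=|z|^2+\Omega_k/d,\qquad\mathbb E|\mu|^4\le(|z|^2+\Omega_k/d)(|z|^2+5\Omega_k/d).$$

The first identity and (11) give, for every $|z|>1$,

$$\mathbb E_k\Omega_k\le|z|^2/r,\qquad\text{equivalently}\qquad\mathbb E_k\|R_k\|_F^2\le d/r.\tag{18}$$

Let $a_k=\mathbb E_k\Omega_k^{-1}$. The fourth-moment bound gives

$$\mathbb E_{k+1}|R_{k+1}\mathbf e_1|^{-2}\le\frac{\mathbb E_k\big[(|z|^2+\Omega_k/d)(|z|^2/\Omega_k+5/d)\big]}{\mathbb E_k[|z|^2+\Omega_k/d]}\le|z|^2a_k+\frac5d.$$

The last step holds because one factor increases in $\Omega_k$ and the other decreases.

The reweighted law is invariant under orthogonal conjugation, so $|R_{k+1}g|$ has the law of $|g|\,|R_{k+1}\mathbf e_1|$. Here $\mathbb E|g|^{-2}=d/(k-1)$. Jensen's inequality for $\phi(y)=y/(1+y)$ yields

$$a_{k+1}\le\phi\Big(\frac d{k-1}\Big(|z|^2a_k+\frac5d\Big)\Big).$$

Set $\tilde a_k=\max(a_k,\varepsilon/2)$. During the last $\lceil\sqrt d\rceil$ steps before $k=d-2$, the argument of $\phi$ is at most $\varkappa\tilde a_k$, with $\varkappa=1+(1+o(1))\varepsilon$. Also $\phi(\varkappa\varepsilon/2)\ge\varepsilon/2$. Therefore $1/\tilde a_{k+1}\ge1+1/(\varkappa\tilde a_k)$. Since $\varepsilon\sqrt d\to\infty$, iteration gives

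$$1/a_{d-2}\ge\sum_{0\le j<\sqrt d}\varkappa^{-j}=(1-o(1))/\varepsilon.$$

With (18), this shows that $\varepsilon\Omega_{d-2}+(\varepsilon\Omega_{d-2})^{-1}$ has mean at most $2+o(1)$. The claim follows. ∎

Let $\Gamma_0$ be real Ginibre. Let $\mathbb P_z$ be its Palm law given an eigenvalue at $z$, as defined by (12). Write $v$ for the unit eigenvector and $\Pi$ for the spectral projection.

**Lemma D.2.** *The following hold under $\mathbb P_z$, for each fixed $L$.*

1. *$\varepsilon\|\Pi\|_F^2\to1$ in probability.*
2. *W.h.p., $R_0(\zeta)=(\zeta-\Gamma_0)^{-1}-\Pi/(\zeta-z)$ is holomorphic on $|\zeta-z|\le L\delta^2$. On this disk, $\sup\|R_0\|_F^2=O_P(d/\varepsilon)$.*
3. *$|v^*v'|=o_P(1)$, uniformly over unit eigenvectors $v'$ whose eigenvalue is $\bar z$ or is at distance at least $d^{-3/10}$ from $\{z,\bar z\}$.*

**Proof.** The condition $\Gamma_0v=zv$ fixes $\Gamma_0$ on the real plane spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$. In an adapted orthonormal basis,

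$$\Gamma_0=\begin{pmatrix}S&U\\0&G\end{pmatrix},$$

and the weight in (12) is $|z-\bar z|^2|\det(z-G)|^2$. Thus $S,U,G$ are independent, $U$ has $\mathcal N(0,1/d)$ entries, and $G$ has the law of Lemma D.1.

The calculation leading to (14), at $\tau=1$, shows that $\kappa$ has density proportional to $(1+\kappa)^{-1/2}e^{-2d\kappa(\operatorname{Im}z)^2}$. Hence $v^\top v\to0$ in probability. Consequently $S=zP+\bar z\bar P$, where $P=v\ell^\top$ and $|\ell|\to1$. Write $R(\zeta)=(\zeta-G)^{-1}$.

*Part 1.* The projection $\Pi$ has top blocks $P$ and $PUR(z)$, and zero bottom blocks. So $\|\Pi\|_F^2=|\ell|^2+|\ell^\top UR(z)|^2$. Let $\Sigma=\frac\varepsilon dR(z)R(z)^*$, and let $g_1,g_2$ be the rows of $\sqrt d\,U$. It suffices to prove $g_i^\top\Sigma g_j\to\mathbf 1_{i=j}$.

By Lemma D.1 and transposition invariance, $g^\top\Sigma g\to1$ for $g=g_1$, $g_2$ and $(g_1+g_2)/\sqrt2$. Hence $g_1^\top(\operatorname{Re}\Sigma)g_2\to0$. Diagonalize $\operatorname{Re}\Sigma$. Given $\Sigma$, this form is a sum of independent symmetric terms, so with probability at least $1/2$ its modulus is at least that of its first term. This forces $\|\operatorname{Re}\Sigma\|\to0$ in probability.

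Since $\Sigma\preceq\Sigma+\bar\Sigma$, also $\|\Sigma\|\to0$. By (18), $\operatorname{tr}\Sigma=O_P(1)$. So the conditional variance $\|\Sigma\|_F^2$ of $g_1^\top\Sigma g_2$ tends to zero.

*Part 2.* On $|\zeta-z|\le\varepsilon/8$, define

$$f(\zeta)=\Big(\frac z\zeta\Big)^{d-2}\frac{\det(\zeta-G)}{\det(z-G)}.$$

The functions $f$, $fR$ and $fUR$ are holomorphic. The terms $j\le1/\varepsilon$ of (10) give $F_{d-2}(z)\ge c|z|^{2(d-2)}/\varepsilon$. Using (11) and (18) at $\zeta$, we get

$$\mathbb E|f|^2\le C,\qquad\mathbb E\|fR\|_F^2\le Cd/\varepsilon,\qquad\mathbb E\|fUR\|_F^2\le C/\varepsilon.$$

By Cauchy's estimates, the same bounds hold for the suprema over the disk of half the radius, and for $\varepsilon$ times the derivatives. Since $f(z)=1$ and $\delta^2=o(\varepsilon)$, we have $f=1+o_P(1)$ on $|\zeta-z|\le L\delta^2$. Uniformly on that disk,

$$\|R\|_F^2=O_P(d/\varepsilon),\qquad\|UR\|_F^2=O_P(\varepsilon^{-1}),\qquad\|\partial_\zeta UR\|_F^2=O_P(\varepsilon^{-3}).$$

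The nonzero blocks of $R_0$ are

$$\frac{\bar P}{\zeta-\bar z},\qquad PU\,\frac{R(\zeta)-R(z)}{\zeta-z}+\frac{\bar PUR(\zeta)}{\zeta-\bar z},\qquad R(\zeta).$$

Since $|\zeta-\bar z|\ge c\delta$, each has squared norm $O_P(d/\varepsilon)$.

*Part 3.* For $\bar z$, this is $v^\top v\to0$. Any other eigenvector is proportional to $((z'-S)^{-1}Uv'',v'')$, where $Gv''=z'v''$ and $|v''|=1$. By independence and a union bound, w.h.p. $|Uv''|\le d^{-2/5}$ for all of them. Also $\|(z'-S)^{-1}\|\le Cd^{3/10}$. So the first block tends to zero. ∎

**Proposition D.3.** *Let $\Gamma_0,\dots,\Gamma_{H-1}$ be independent real Ginibre matrices, and fix $L$. W.h.p., the eigenvalues $z_j\in\mathcal W_M$ of $\Gamma_0$ continue to distinct simple eigenvalues of $\Gamma_0+\delta\sum_{k\ge1}b_k\Gamma_k$, holomorphic in $|b|\le L$. Uniformly there,*

$$z_j(b)=z_j+\delta^2\big(b\cdot g_j+o_P(1)\big).$$

*The points $(x_j,y_j,g_j)$ with $y_j>0$ converge to the Poisson process of B.3, restricted to the window, with independent standard complex Gaussian marks. The conjugate eigenvalue has data $(x_j,-y_j,\bar g_j)$.*

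**Proof.** By Proposition C.1 with $a=1$, the expected number of eigenvalues in $\mathcal W_M$ is bounded. So (12) shows that Lemma D.2 holds for all of them simultaneously. By B.3, they are w.h.p. separated by at least $d^{-3/10}$.

*The marks.* Put $g_{j,k}=\operatorname{tr}(\Pi_j\Gamma_k)/\delta$. Given $\Gamma_0$, these variables are jointly Gaussian, with

$$\mathbb E\,g_{j,k}\overline{g_{j',k'}}=\mathbf 1_{k=k'}\,\varepsilon\operatorname{tr}(\Pi_j\Pi_{j'}^*).$$

Parts 1 and 3 of Lemma D.2 show that this covariance tends to the identity. The window contains the conjugate eigenvalues too, so the pseudo-covariances among points with $y_j>0$ tend to zero.

*The branches.* Fix $z=z_j$ and put $Y=\delta\sum_kb_k\Gamma_k$. Consider

$$\Psi(\zeta,b)=\frac{\zeta-z}{\delta^2}\cdot\frac{\det(\zeta-\Gamma_0-Y)}{\det(\zeta-\Gamma_0)}.$$

For fixed $L'$, it is w.h.p. holomorphic on the polydisk $|\zeta-z|\le2L'\delta^2$, $|b_k|\le2L$. On the distinguished boundary, apply (9) conditionally on $\Gamma_0$, with $R=(\zeta-\Gamma_0)^{-1}$ and $\varsigma=\delta^2|b|^2/d$. Lemma D.2 gives

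$$\varsigma\|R\|_F^2=O_P(1),\qquad\varsigma\|R_0\|_F^2=O_P(1/\gamma).$$

Since $R-R_0$ has rank one, the squared singular values of $R$ other than the largest sum to at most $\|R_0\|_F^2$. Hence

$$j!\,e_j(RR^*)\le j\,\|R\|_F^2\,\|R_0\|_F^{2(j-1)}.$$

Thus the terms of degree at least two in $\det(I-RY)$ have total conditional second moment $o_P(1)$. So does $\operatorname{tr}(R_0Y)$. By Cauchy's formula,

$$\Psi(\zeta,b)=(\zeta-z)/\delta^2-b\cdot g_j+o_P(1)$$

uniformly on the polydisk of half the radii. The marks are tight, so for large $L'$ we have $L|g_j|<L'/2$ with probability close to one. Rouché's theorem then gives a unique zero, which is simple and therefore holomorphic in $b$. The branches are distinct because each moves by only $O_P(\delta^2)$. ∎

## E Proof of Theorem 4.2

An eigenvalue from outside the window could still overtake these branches. We exclude this by showing that the branches already account for the whole expected count, at complex as well as real frequencies.

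*Complex frequencies.* The symbols extend holomorphically to a strip. There, (3) gives $\rho_\infty(q)=\rho_0+(\eta+\sigma)m\cdot\operatorname{Im}q+O(|q|^2)$. To remove the linear term, put $\upsilon=(\eta+\sigma)m/\rho_0$ and

$$\hat J=e^{i\upsilon\cdot q}J,\qquad\hat\rho=|e^{i\upsilon\cdot q}|\,\rho_\infty,\qquad\hat s=|e^{i\upsilon\cdot q}|\,s.$$

Then $\hat\rho(q)=\rho_0-\frac\sigma2Q(q)+O(|q|^3)$. Here $Q$ is a real quadratic form on $\mathbb C^n$, equal to $q^\top Dq$ on $\mathbb R^n$. The low-pass assumption and compactness give

$$\hat\rho(q)\le\rho_0-c|\operatorname{Re}q|^2+C|\operatorname{Im}q|^2\tag{19}$$

for $\operatorname{Re}q\in[-4,4]^n$ and small $\operatorname{Im}q$.

Define the *height* of an eigenvalue $\Lambda$ of $\hat J(\delta t)$ as $\frac{2\rho_0}{\sigma\delta^2}\log(|\Lambda|/\rho_d)$. For real $t$, the largest height is an increasing function of $Z_d(t)$, and this function tends to the identity locally uniformly. So it suffices to prove the theorem for the largest height.

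Let $N_t(x)$ count the eigenvalues of height above $x$. Let $\mathcal E$ be the event that all $\|G_h\|\le3$, which holds w.h.p.

*Expected counts.* Let $q=\delta t$ with $\operatorname{Im}t$ bounded and $\operatorname{Re}q\in[-4,4]^n$, and let $x\ge x_0$. If $s(q)=0$, then $N_t(x)=0$ for large $d$, by (19). Otherwise

$$J(q)=\sigma s\,(aI+X),\qquad a=\frac{1+\eta\lambda}{\sigma s}.$$

Up to a phase, $X$ is as in B.2, and $\|X\|\le3\sqrt H$ on $\mathcal E$. Using $e^y\ge1+y$, we get $N_t(x)\le N(a,x')$ on $\mathcal E$, with $R=4\sqrt H$ and

$$x'=\frac1{\hat s}\Big[\gamma+\frac{\rho_d}{\rho_0}x+\frac{2(\rho_0-\hat\rho)}{\sigma\delta^2}\Big]-\gamma.$$

The bracket is positive for large $d$, and $\hat s\le1+C\delta$. Since $\gamma\delta\to0$, (19) gives $x'\ge c(x+|\operatorname{Re}t|^2)-C$. For fixed $t$ and $x$, we have $x'\to x+Q(t)$ and $1+1/|a|\to1/\alpha$.

Near $q=0$, $|a|$ is bounded below. Elsewhere the factor $C/\delta$ in Proposition C.1 is at most $C|t|$ and can be absorbed. Therefore

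$$\mathbb E[N_t(x);\mathcal E]\le Ce^{-c(x+|\operatorname{Re}t|^2)},\qquad\limsup_d\mathbb E[N_t(x);\mathcal E]\le\alpha^{-1/2}e^{-x-Q(t)}.\tag{20}$$

*Distant frequencies.* Let $U_d(t)=\int_{x_0}^\infty N_t(x)\,dx$, the sum of $(\text{height}-x_0)_+$ over all eigenvalues. For a monic polynomial $P$ and $\varrho>0$, Jensen's formula reads

$$\sum_{P(\Lambda)=0}\log_+\frac{|\Lambda|}\varrho=\frac1{2\pi}\int_0^{2\pi}\log|P(\varrho e^{i\phi})|\,d\phi-\deg P\cdot\log\varrho.$$

The characteristic polynomial of $\hat J(\delta t)$ is holomorphic in $t$, so $U_d$ is plurisubharmonic. In particular, $U_d(t)$ is at most its average over the complex unit ball around $t$. By (20),

$$\mathbb E\Big[\sup_{|t|\ge L,\ \delta t\in[-\pi,\pi]^n}U_d(t);\ \mathcal E\Big]\le C\int_{t\in\mathbb R^n,\ |t|\ge L-1}e^{-c|t|^2}dt.$$

An eigenvalue of height above $x_0+1$ forces $U_d>1$. Markov's inequality now proves (7).

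*Heights of the branches.* Take an orthogonal $H\times H$ matrix $(o_{kh})$ whose row $k=0$ is constant and positive. The matrices $\Gamma_k=\sum_ho_{kh}G_h$ are independent real Ginibre matrices. Near $q=0$,

$$J(q)=(1+\eta\lambda)I+\sigma\lambda\Big(\Gamma_0+\sum_{k\ge1}c_k(q)\Gamma_k\Big),\qquad c_k=\frac{\sum_ho_{kh}\lambda_h}{\sqrt H\,\lambda}.$$

Here $c(q)=-iTq+O(|q|^2)$ for a real matrix $T$ with $T^\top T=B$. Also $s^2=|\lambda|^2(1+|c|^2)$.

Apply Proposition D.3 with $b=c(\delta t)/\delta$, for $t$ in a complex ball. The corresponding eigenvalue of $X$ is $\tilde z_j=\lambda z_j(b)/s$. With $u_j=x_j+y_j^2$,

$$|\tilde z_j|^2=1+\varepsilon+\delta^2\big(u_j+2\operatorname{Im}(g_j\cdot Tt)-|Tt|^2+o_P(1)\big).$$

Its angle with $a$ is

$$\chi_j=\delta\Big(y_j-\frac{m\cdot\operatorname{Re}t}{1+\eta}+o_P(1)\Big).$$

Moreover, $|a+\tilde z_j|=|a|+|\tilde z_j|-\alpha\chi_j^2/2+o_P(\delta^2)$. Hence, uniformly on the ball, the height of this branch is $f_j(t)+o_P(1)$, where

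$$f_j(t)=u_j+2\operatorname{Im}(g_j\cdot Tt)-|Tt|^2-\alpha\Big(y_j-\frac{m\cdot\operatorname{Re}t}{1+\eta}\Big)^2-Q(t).\tag{21}$$

*No other eigenvalue matters.* In the full limiting process, with conjugates included, $(u_j,y_j)$ has intensity $\pi^{-1/2}e^{-u}du\,dy$ on $\mathbb R^2$. Also $\mathbb Ee^{2\operatorname{Im}(g\cdot Tt)}=e^{|Tt|^2}$. Therefore

$$\mathbb E\,\#\{j:f_j(t)>x\}=\alpha^{-1/2}e^{-x-Q(t)},$$

which equals the upper bound in (20).

Let $\mathcal G\subset\mathcal E$ be the event that the branches from $\mathcal W_M$ exist and are distinct on the complex ball $|t|\le L+1$. On $\mathcal G$, let $V_d$ be the part of $U_d$ due to all other eigenvalues. Dividing the characteristic polynomial by the factors of the branches leaves a monic polynomial with holomorphic coefficients. So $V_d$ is also plurisubharmonic.

Apply (20) to $U_d$ and Fatou's lemma to $U_d-V_d$. For each $t$,

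$$\limsup_d\mathbb E[V_d(t);\mathcal G]\le\mathbb E\sum_{j\text{ outside the window}}(f_j(t)-x_0)_+.$$

The right side decreases to zero as $M\to\infty$. The first bound in (20) allows us to integrate this inequality in $t$. The mean-value inequality then gives

$$\lim_{M\to\infty}\limsup_d\mathbb E\Big[\sup_{|t|\le L}V_d(t);\ \mathcal G\Big]=0.\tag{22}$$

Thus, for large $M$ and with probability close to one, no other eigenvalue exceeds height $x_0+1$ anywhere on $|t|\le L$. Taking $x_0$ very negative and then $M$ large proves convergence to $\max_jf_j$.

*The parabolas.* For real $t$, (21) becomes

$$f_j(t)=\beta_j+2\xi_j\cdot t-t^\top(D+E)t,\qquad\beta_j=u_j-\alpha y_j^2,\qquad\xi_j=T^\top\operatorname{Im}g_j+\frac{y_j}{\rho_0}m.\tag{23}$$

Conjugation fixes $\beta_j$ and reverses $\xi_j$. Choose one member of each pair by a fair coin. The $\beta_j$ then form a Poisson process with intensity $e^{-x}dx/(2\sqrt\alpha)$, with independent marks $y_j\sim\mathcal N(0,1/(2\alpha))$ and $g_j$. The covariance of $\xi_j$ is $\frac12B+mm^\top/(2\alpha\rho_0^2)=E/2$. This proves (6). ∎

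## F Proofs of Theorem 4.3 and its corollaries

We use the following consequence of the Poisson mapping theorem. Suppose that points with intensity $Ce^{-x}dx$ carry i.i.d. marks, and shift each point by a function $\phi$ of its mark, with $\mathbb Ee^\phi<\infty$. The shifted points are Poisson with intensity $C\,\mathbb E[e^\phi]\,e^{-x}dx$. Their marks are i.i.d., independent of their positions, and have the original law reweighted by $e^\phi$.

### F.1 Proof of Theorem 4.3

*The highest parabola.* Put $K=D+E$. The parabola (23) peaks at $K^{-1}\xi_j$, with height $\beta_j+\xi_j^\top K^{-1}\xi_j$. For $\phi(\xi)=\xi^\top K^{-1}\xi$, Gaussian integration gives

$$\mathbb Ee^\phi=\det(I-EK^{-1})^{-1/2}=\sqrt{\det K/\det D}.$$

The reweighted $\xi$ is centered Gaussian with covariance $\frac12(I-EK^{-1})^{-1}E=\frac12KD^{-1}E$. Both formulas remain valid for singular $E$.

So the highest peak has the stated Gumbel law. Its location is independent of its height, and is centered Gaussian with covariance

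$$\tfrac12D^{-1}EK^{-1}=\tfrac12(D^{-1}-K^{-1}).$$

*Passing to finite width.* The peak heights of different pairs are almost surely distinct. By (7) and (22), with probability arbitrarily close to one, every global maximizer lies in a fixed ball and belongs to one of the two branches of the highest pair.

The height of a branch is pluriharmonic in $t$. Its uniform approximation by $f_j$ on complex balls therefore extends to two derivatives. Hence it is strictly concave on the real ball and has a unique maximizer, close to $K^{-1}\xi_j$. There are thus at most two global maximizers, and they form a symmetric set. Since $\gamma\sim\frac12\log d$, we obtain (8), jointly with the law of the maximal gain.

If $E\neq0$, the limit in (8) has no atom at zero, so $\mathbb P(q_c=0)\to0$. If all heads are centered, then $\nabla J(0)=0$. Each branch then has an exact critical point at zero, and strict concavity gives $q_c=0$. ∎

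### F.2 Proof of Corollary 5.1

The rescaled frequency grid has spacing $2\pi/(N\delta)$. If the spacing diverges, (7) and the tightness of $Z_d(0)$ show that zero wins. If it tends to zero, locally uniform convergence shows that every grid maximizer is within $o_P(\delta)$ of $\pm q_c$.

If the spacing tends to $\nu$, apply the reweighting rule with $\phi(\xi)=\max_k(2\xi\nu k-K\nu^2k^2)$. The limiting probability of $k$ is proportional to

$$\mathbb E\big[e^{2\xi\nu k-K\nu^2k^2};\ |\xi-K\nu k|\le K\nu/2\big].$$

Completing the square shifts $\xi$ by $E\nu k$ and gives the stated formula. ∎

### F.3 Proof of Corollary 5.2

For $\eta=0$, the leading eigenvalue of $J(\delta t)$ at the maximizer is $1+\sigma\lambda z_j(b)$. It is unique w.h.p., because the winning $\xi$ is almost surely nonzero. Its argument is $\frac{\sigma\delta}{\rho_0}(y_j-mt+o_P(1))$.

By (23), $y$ has variance $\rho_0/2$ and covariance $m/2$ with $\xi$. Given $\xi$, it is therefore Gaussian with mean $m\xi/E$ and variance $\rho_0B/(2E)$. Reweighting by a function of $\xi$ preserves this conditional law. At the peak, $\xi=(W+E)t$, so

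$$\Big(\frac{q_c}\delta,\frac{\omega_c}\delta\Big)\Longrightarrow\Big(t,\ \frac\sigma{\rho_0}\Big[\frac{mW}E\,t+\sqrt{\frac{\rho_0B}{2E}}\;g\Big]\Big).$$

Here $g$ is standard normal and independent of $t\sim\mathcal N\big(0,\frac E{2W(W+E)}\big)$. The ratio of two independent standard normal variables is standard Cauchy, which gives the stated median and scale. ∎
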